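\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Emergent Multi-Relevance: Polynomial Mixtures as Exact Marginals of a Single Polynomial Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system is multi-relevant when its Boltzmann weight is a finite sum of normalizable weights with polynomial Hamiltonians, each carrying its own renormalization group (RG) flow. We ask whether coarse-graining can create this structure from a system that lacks it. We show that every such mixture is the exact marginal of one real polynomial Hamiltonian with finitely many additional continuous variables. For two or more distinct components, the least possible degree of that Hamiltonian is $\max(4,d)$, where $d$ is the smallest degree of a component. The $\phi^4$ mixture model of Kline and Palmer comes from a single quartic theory with 44 additional variables, whatever the system size. The same construction gives a multicomponent quartic lattice theory, with real and finite couplings, that has Onsager's free energy up to an explicit analytic term. The choice of cutoff is decisive. Starting from one polynomial Hamiltonian, a positive-definite regulator never produces a mixture of distinct polynomial components, and a regulator with a kernel can produce only Gaussian ones. Truncation by principal component analysis (PCA) can produce every mixture whose component energies diverge at infinity.
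\end{abstract}

\maketitle

Renormalization group (RG) ideas are increasingly applied to high-dimensional data, where no spatial structure dictates which variables to remove first \cite{bradde,meshulam}. Kline and Palmer observed that in this setting one system may carry several notions of scale at once \cite{kp}. They call a Hamiltonian $\cH$ on $\R^N$ \textit{multi-relevant} if
\begin{equation}\label{eq:mix}
 e^{-\cH(\phi)}=\sum_{z=1}^m e^{-\cH_z(\phi)},
\end{equation}
where the $\cH_z$ are real polynomials with finite partition functions. Each component can then be renormalized with its own cutoff. The label $z$ is a latent categorical variable, and it is part of the model from the outset.

To see what this leaves open, suppose that we record $N$ coordinates of a larger system and find that their distribution is exactly \eqref{eq:mix}. Must the larger system contain a discrete variable? Or could it be an ordinary $\phi^4$ theory, in which every variable is continuous and there is only one polynomial Hamiltonian? A deep double well imitates a binary variable approximately. At any finite depth, however, the region between the wells has positive weight, and exact equality seems to require that this weight vanish.

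Earlier passages between discrete and continuous variables either give up polynomiality or take a limit. The Hubbard--Stratonovich transformation is exact, but it leaves a $\log\cosh$ potential \cite{hubbard}. Ising spins are an infinite-coupling limit of $\phi^4$ spins, and $\phi^4$ spins are limits of Ising blocks \cite{sg}. The closest results concern universal models. Karimipour and Zarei reproduce the partition functions of lattice field theories by a two-dimensional $\phi^4$ theory, to arbitrary precision and with complex couplings \cite{kz,zk}. De las Cuevas and Cubitt use real couplings and simulate a target model below an energy cutoff, with an error in the partition function that vanishes as the couplings grow \cite{dc,rec}. Those works also constrain the interaction graph, which we do not do for general mixtures. Our requirement is instead an identity of probability densities at real, finite couplings.

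We combine components of \eqref{eq:mix} that differ by a constant. The decomposition is then unique, so a polynomial Hamiltonian always has $m=1$. A \textit{parent} of $\cH$ is a real polynomial $\cP$ on $\R^N\times\R^n$, for some finite $n$, such that
\begin{equation}\label{eq:parent}
 \int_{\R^n}d\psi\,e^{-\cP(\phi,\psi)}=e^{-\cH(\phi)}\quad\text{for every }\phi .
\end{equation}
We refer to $\psi$ as the hidden variables. A function is \textit{confining} if it tends to $+\infty$ at infinity. All proofs are in the Supplemental Material (SM).

\textit{Theorem 1.} Let $\cH$ be multi-relevant with $m\ge2$ components, and let $d=\min_z\deg\cH_z$. Then $\cH$ has a parent of total degree $\max(4,d)$, and none of lower degree. If every $\cH_z$ is confining, the parent can be chosen confining.

Thus a mixture comes from a quartic theory if and only if \textit{at least one} of its components has degree at most four. The weight $e^{-\phi^2}+e^{-\phi^{100}}$ has a quartic parent, while $e^{-\phi^6}+e^{-\phi^8}$ does not.

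The mechanism is a single polynomial $G(t,\xi)$, which we call the \textit{switch}. It is confining and quartic in $(t,\xi)\in\R\times\R^{41}$, and it satisfies
\begin{equation}\label{eq:switch}
 \int d\xi\,e^{-G(t,\xi)}=\gamma(t-1)+\gamma(t+1),
\end{equation}
where $\gamma$ is the standard normal density. In other words, $t$ is distributed exactly as a random sign plus Gaussian noise. The region between the wells keeps its positive weight. We arrange for the integrand to be a total derivative on a sphere, so that the integral can be read off at the two poles. Gaussian integrations then supply the rational functions in that integrand.

Given two components, put $\delta=(\cH_B-\cH_A)/2$ and
\begin{equation}\label{eq:two}
 \cP=\tfrac12(\cH_A+\cH_B)+\tfrac12\delta^2-t\delta+G(t,\xi).
\end{equation}
By \eqref{eq:switch}, the integral of $e^{-\cP}$ over $(t,\xi)$ is $e^{-\cH_A}+e^{-\cH_B}$. This parent is already quartic when the components have degree at most four and $\delta$ is quadratic. The general case needs a further step that lowers the degree.

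In the cases of most interest, the number of hidden variables does not depend on $N$. A mixture of $m$ Gaussians has a confining quartic parent with $43(m-1)$ hidden variables. The $\phi^4$ mixture model of Ref.\ \cite{kp} has components
\begin{equation}\label{eq:phi4}
 \cH_z(\phi)=Q_z(\phi)+\frac{u_4^z}{4!}|\phi-s_z|^4,\qquad z=A,B,
\end{equation}
with $Q_z$ quadratic and $u_4^z>0$. It has a confining quartic parent with 44 hidden variables, for any kinetic matrices and any separation $s_A-s_B$. Its infinitely many microscopic vertices are therefore generated by integrating finitely many variables out of a theory that has none beyond fourth order.

The switch can also be placed at every site of a lattice. Take an Ising model on a finite graph with edge set $E$, couplings $J_e\ge0$ and fields $h_i$. Attach a real variable $g_e$ to each edge, and set $\delta_i=h_i+\sum_{e\ni i}\sqrt{J_e}\,g_e$. The Hamiltonian
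\begin{equation}\label{eq:lattice}
 \cP=\frac12\sum_e g_e^2+\sum_i\left[\frac12\delta_i^2-t_i\delta_i+G(t_i,\xi_i)\right]
\end{equation}
is local, quartic and confining, and its partition function is
\begin{equation}\label{eq:onsager}
 Z=(2\pi)^{|E|/2}\,e^{\sum_eJ_e}\,Z_{\rm Ising}.
\end{equation}
The fields $t_i-\delta_i$ have the joint law of the Ising spins plus independent standard normal noise. Their correlations at distinct sites are therefore exactly the Ising correlations. On the square lattice, with uniform $J$ and no field, \eqref{eq:lattice} is a translation-invariant quartic theory with 44 real fields per site. Onsager's solution \cite{onsager} gives its free energy for every $J$, including the transition at $\sinh 2J=1$.

Equation \eqref{eq:parent} describes a hard cutoff, in which the retained variables are left untouched. The non-perturbative RG uses a regulator $R_k\succeq0$ instead \cite{wetterich}. Let $W_k$ be the regulated Helmholtz energy of a Hamiltonian $\cP(x)$. The corresponding Wilsonian action \cite{morris} is defined, for $\chi$ in the range of $R_k\ne0$, by
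\begin{align}
 e^{-S_k(\chi)}&=e^{W_k(R_k\chi)-\frac12\chi\cdot R_k\cdot\chi}\nonumber\\
 &=\int dx\,e^{-\cP(x)-\frac12(x-\chi)\cdot R_k\cdot(x-\chi)}.\label{eq:wilson}
\end{align}
Up to normalization, this is the density of the projection of $x$ onto the range of $R_k$, blurred by Gaussian noise of covariance $R_k^{-1}$ (compare \cite{kpib}). The blurring changes the answer to our question.

\textit{Theorem 2.} Let $\cP$ be a polynomial with finite partition function.
(a) If $S_k$ has the form \eqref{eq:mix}, then all of its components are quadratic.
(b) If, in addition, $R_k$ is positive definite, then $\cP$ is quadratic and $S_k$ has one component.
(c) Every finite Gaussian mixture with $m\ge2$ equals $e^{-S_k}$ for some confining quartic $\cP$ and some regulator that vanishes on the hidden variables.

The Litim regulator \cite{litim} used in Ref.\ \cite{kp} vanishes on the modes above the cutoff. Theorem 2 shows that such a kernel is necessary if a flow is to turn one polynomial Hamiltonian into an exact mixture of several.

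A further consequence concerns PCA, which is a hard cutoff \cite{bradde}. If the components are confining, the parent in Theorem 1 can be chosen so that its $N$ leading principal components span exactly the $\phi$ space. Discarding the remaining ones gives \eqref{eq:mix}. Kline and Palmer argued that PCA can oversimplify a multi-relevant system. Here PCA takes a system with one component and returns one with any prescribed number.

In this letter, we showed that multi-relevance can be generated exactly by coarse-graining, and we found the least degree at which this happens. Even perfect knowledge of a mixture distribution cannot establish that the underlying system contains a categorical variable. The parents we construct are finely tuned: we do not claim that \eqref{eq:parent} survives a generic perturbation of $\cP$, or that a truncated flow started from $\cP$ is accurate. The counts of hidden variables have not been optimized. The quartic part of our parents also has null directions. This is unavoidable for Gaussian mixtures, because a positive-definite quartic part forces tails of the form $e^{-c|\phi|^4}$. We do not know whether it is avoidable for the model \eqref{eq:phi4}.

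\appendix
\begin{widetext}
\section{Supplemental Material}

Apart from the Fourier transforms and complex arguments in the last section, all integrands below are positive, so integrations may be done in any order. The symbol $\propto$ means equality up to a positive factor that depends on none of the variables. Such a factor can be removed by adding a constant to the Hamiltonian.

\subsection{Uniqueness of components and the lower bound on the degree}

We begin with a classical fact \cite{borel}. If real polynomials $P_1,\dots,P_m$ have nonconstant pairwise differences, then the functions $e^{-P_z}$ are linearly independent. To see this, restrict to a generic line through the origin, on which the differences remain nonconstant. In any nontrivial linear combination, one term dominates all the others as we go to $+\infty$ along the line. It follows that the decomposition \eqref{eq:mix} is unique.

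Next, a polynomial with finite partition function is nonconstant and has a nonnegative top-degree form. Otherwise it would be bounded above on a set of infinite volume. In particular its degree is even.

Now let $\cP$ be a parent of degree $d'$. Restricting the integral \eqref{eq:parent} to $|\psi|\le1$ gives $e^{-\cH(\phi)}\ge e^{-C(1+|\phi|)^{d'}}$, and hence
\begin{equation*}
 \min_z\cH_z(\phi)\le C(1+|\phi|)^{d'}+\log m .
\end{equation*}
Choose a direction in which none of the top-degree forms of the $\cH_z$ vanishes. All of them are positive there, so the left side grows like $|\phi|^d$. Thus $d'\ge d$.

The parent has a finite partition function, so $d'$ is even. If $d'=2$, its marginal is one Gaussian, which contradicts uniqueness when $m\ge2$. Hence $d'\ge\max(4,d)$.

\subsection{Construction of the quartic switch}

\subsubsection{An integral that localizes at two points}

For $y\in\R^2$ and $t\in\R$, define
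\begin{gather*}
 p=1+|y|^2,\qquad \zeta=\frac{2y_1}{p}\in[-1,1],\qquad U=p^2-4y_1^2=(1-\zeta^2)p^2,\\
 \mathcal E=t\zeta-\frac{t^2}{2}(1-\zeta^2)-U,\qquad
 \Omega=p^2+2ty_1p+4t^2y_1^2+4y_1^2p^3 .
\end{gather*}

\textit{Lemma 1.} The polynomial $\Omega$ is strictly positive, and
\begin{equation}\label{eq:sphere}
 \int_{\R^2}d^2y\;\Omega\,p^{-4}\,e^{\mathcal E}=\pi\cosh t .
\end{equation}

\textit{Proof.} Positivity follows from
\begin{equation}\label{eq:sos}
 \Omega=\tfrac12p^2+2(ty_1)^2+4y_1^2p^3+\tfrac12(p+2ty_1)^2 .
\end{equation}
Stereographic projection sends $y$ to the point $\big(\zeta,\,2y_2/p,\,(1-|y|^2)/p\big)$ of the unit sphere. Write this point as $(\zeta,\varrho\sin\theta,\varrho\cos\theta)$, with $\varrho=\sqrt{1-\zeta^2}$. The area element is $4p^{-2}d^2y=d\zeta\,d\theta$, and
\begin{equation*}
 p=\frac{2}{1+\varrho\cos\theta},\qquad U=\varrho^2p^2 .
\end{equation*}
At fixed $\theta$ we have $\partial_\varrho p=-\frac12p^2\cos\theta$. Therefore $\partial_\varrho U=\varrho p^3(2/p-\varrho\cos\theta)=\varrho p^3$, and $\partial_\zeta U=-\zeta p^3$. This gives
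\begin{equation*}
 \partial_\zeta\big(\zeta e^{\mathcal E}\big)=\big(1+t\zeta+t^2\zeta^2+\zeta^2p^3\big)e^{\mathcal E}=\Omega\,p^{-2}e^{\mathcal E}.
\end{equation*}
At $\zeta=\pm1$ we have $\mathcal E=\pm t$. For every $\theta\neq\pi$, the integral over $\zeta\in[-1,1]$ is thus $e^t+e^{-t}$. Integrating over $\theta$ gives $4\int d^2y\,\Omega p^{-4}e^{\mathcal E}=4\pi\cosh t$. $\square$

Evaluation at the poles is familiar from the Duistermaat--Heckman formula \cite{dh}, which on the sphere yields $(e^t-e^{-t})/t$. The weight in \eqref{eq:sphere} is designed to give a plus sign and no denominator while remaining positive.

\subsubsection{Rational exponents from Gaussian integrals}

Call a finite set $\cA$ of monomials in variables $v$ a \textit{ladder} if it contains $1$, and each of its other elements is a variable times an element of $\cA$. Let $c(v)$ be the column vector of these monomials. A polynomial $D$ is \textit{$\cA$-definite} if $D=c^TMc$ for a constant positive-definite matrix $M$. Such a $D$ is strictly positive. For example, $(1+|v|^2)^j$ is definite on the ladder of all monomials of degree at most $j$, with $M$ diagonal.

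The next lemma is Horner's scheme written as a Gaussian integral. Related linearizations appear in the realization theory of rational functions \cite{hmv}.

\textit{Lemma 2.} Let $D$ be $\cA$-definite. Let $q=c\cdot b$, where the entries of $b(v)$ are polynomials of degree at most two. Then there is a polynomial $T(v,u)$ of total degree at most four, with $u\in\R^{|\cA|-1}$, such that
\begin{equation}\label{eq:T}
 T=\frac{q^2}{D}+(u-u_*)^TA\,(u-u_*),\qquad \det A\propto D .
\end{equation}
Here $A(v)$ is positive definite, and $A(v)$ and $u_*(v)$ are continuous.

\textit{Proof.} For each $\mu\in\cA\setminus\{1\}$, fix a factorization $\mu=v_j\mu'$ with $\mu'\in\cA$. Let $L(v)$ be the matrix with rows indexed by $\cA$ whose column $\mu$ is $e_\mu-v_je_{\mu'}$. Then $c^TL=0$.

Let $e_1$ be the basis vector of the monomial $1$, and order the monomials by degree. The square matrix $(e_1\,|\,L)$ is triangular with unit diagonal. Hence $L$ has full column rank and its range is $c^\perp$. Define
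\begin{equation*}
 T=\big|M^{-1/2}(b-Lu)\big|^2,\qquad A=L^TM^{-1}L,\qquad u_*=A^{-1}L^TM^{-1}b .
\end{equation*}
The entries of $b-Lu$ have degree at most two, so $T$ has degree at most four.

The range of $M^{-1/2}L$ is the hyperplane normal to $M^{1/2}c$, and $|M^{1/2}c|^2=D$. The minimum of $T$ over $u$ is the squared distance from $M^{-1/2}b$ to this hyperplane, which is $(c\cdot b)^2/D$. This proves the first identity in \eqref{eq:T}.

The squared distance from $M^{-1/2}e_1$ to the same hyperplane is $1/D$. Computing a volume as base times height,
\begin{equation*}
 \frac1{\det M}=\det\big[M^{-1/2}(e_1\,|\,L)\big]^2=\frac{\det A}{D}.\qquad\square
\end{equation*}

We write $T[D,q]$ for this polynomial. Each occurrence of it will have its own variables $u$. We use two integrals:
\begin{equation}\label{eq:rules}
 \int du\,e^{-T[D,q]}\propto D^{-1/2}e^{-q^2/D},\qquad
 \int_{\R^\ell}d\eta\int du\,e^{-T[D,|\eta|^2]}\propto D^{(\ell-2)/4}.
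\end{equation}
The first follows from \eqref{eq:T}. In the second, $\ell\ge1$, the $\eta$ are new variables on which $D$ does not depend, and $b=|\eta|^2e_1$. It follows from the first by the rescaling $\eta\to D^{1/4}\eta$.

We also record a consequence of the continuity of $A$ and $u_*$. A polynomial in $v$ plus a sum of $T$'s is confining whenever its minimum over all the $u$'s is a confining function of $v$.

\subsubsection{Assembly}

Set
\begin{equation*}
 q_1=tp-2y_1,\qquad q_2=2y_2-t(1-|y|^2),\qquad q_3=1-|y|^2+2ty_2,\qquad q_4=0 .
\end{equation*}
Then $q_1=p(t-\zeta)$ and $q_2^2+q_3^2=(1+t^2)U$. Consequently
\begin{equation}\label{eq:squares}
 \sum_{j=1}^4\frac{q_j^2}{2p^2}=\frac{(t-\zeta)^2+(1+t^2)(1-\zeta^2)}{2}=\frac{t^2+1}{2}-U-\mathcal E .
\end{equation}
Let $\cA_0$ be the six monomials in $y$ of degree at most two. The polynomial $2p^2$ is $\cA_0$-definite. Each $q_j$ is a combination of elements of $\cA_0$ with coefficients affine in $t$.

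Let $\cA_1$ consist of $\cA_0$, the seven monomials $y_1y^a$ with $|a|\in\{2,3\}$, and $ty_1$. This is a ladder with 14 elements. The first three terms of \eqref{eq:sos} form a positive diagonal form on $\cA_1$, and the last is the square of an element of its span. Hence $\Omega$ is $\cA_1$-definite.

With $\eta\in\R^6$ and a constant $G_0$, define
\begin{equation}\label{eq:G}
 G=G_0+U+\sum_{j=1}^4T[2p^2,q_j]+T[\Omega,|\eta|^2].
\end{equation}
This is a quartic polynomial in $t$ and in $2+6+4\cdot5+13=41$ further variables, which we collect in $\xi$.

\textit{Lemma 3.} For a suitable $G_0$, the following hold.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:switch} is satisfied.
\item[(ii)] $G$ is confining, and $G\ge G_0+\frac12(|t|-1)^2$.
\item[(iii)] There is an affine map $\xi_*(t)$ with $G(t,\xi_*(t))=G_0+\frac12(t-1)^2$.
\end{enumerate}

\textit{Proof.} By \eqref{eq:rules} and \eqref{eq:squares}, integrating $e^{-G}$ over the $u$'s and $\eta$ gives a constant times
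\begin{equation*}
 e^{-U}\;p^{-4}\exp\Big(-\sum_j\frac{q_j^2}{2p^2}\Big)\;\Omega=e^{-(t^2+1)/2}\,\Omega\,p^{-4}e^{\mathcal E}.
\end{equation*}
By Lemma 1, the integral over $y$ is proportional to $e^{-t^2/2}\cosh t\propto\gamma(t-1)+\gamma(t+1)$. Choosing $G_0$ to fix the constant proves (i).

For (ii), note that $(t-\zeta)^2+1-\zeta^2=t^2+1-2t\zeta\ge(|t|-1)^2$. By \eqref{eq:T} and \eqref{eq:squares},
\begin{equation*}
 \min_uG\ge G_0+U+\tfrac12(|t|-1)^2+|\eta|^4/\Omega .
\end{equation*}
The function $U$ is nonnegative and confining in $y$. A bound on the right side therefore bounds $y$ and $t$, and then $\eta$.

For (iii), take $y=(1,0)$ and $\eta=0$, and put every $u$ at its minimizer $u_*$. Then $U=0$, $\zeta=1$, and \eqref{eq:squares} equals $\frac12(t-1)^2$. In the four $\cA_0$ terms, $L$ depends only on $y$ and $b$ is affine in $t$, so $u_*$ is affine in $t$. In the last term $b=0$, so $u_*=0$. $\square$

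\subsection{Parents of a general mixture}

\subsubsection{Merging components}

Let $\cF_1$ and $\cF_2$ be polynomials in some variables $x$, and put $\delta=(\cF_2-\cF_1)/2$. As in \eqref{eq:two}, define
\begin{equation*}
 \cF_1\oplus\cF_2=\tfrac12(\cF_1+\cF_2)+\tfrac12\delta^2-t\delta+G(t,\xi).
\end{equation*}
Completing the square gives
\begin{equation}\label{eq:complete}
 \tfrac12\delta^2-t\delta+\tfrac12(t-\sigma)^2=\tfrac12(t-\delta-\sigma)^2-\sigma\delta,\qquad\sigma=\pm1 .
\end{equation}
Combining this with the three parts of Lemma 3, in order, yields
\begin{gather}
 \int dt\,d\xi\,e^{-\cF_1\oplus\cF_2}=e^{-\cF_1}+e^{-\cF_2},\label{eq:m1}\\
 \cF_1\oplus\cF_2\ge G_0+\min\big\{\cF_1+\tfrac12(t-\delta-1)^2,\ \cF_2+\tfrac12(t-\delta+1)^2\big\},\label{eq:m2}\\
 \cF_1\oplus\cF_2=G_0+\cF_1\quad\text{at }t=\delta+1,\ \xi=\xi_*(\delta+1).\label{eq:m3}
\end{gather}
If $\cF_1$ and $\cF_2$ are confining, so is $\cF_1\oplus\cF_2$. Indeed, on a sublevel set \eqref{eq:m2} bounds $x$ and $t$. Then $G$ is bounded, and this bounds $\xi$.

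\textit{Lemma 4.} Every mixture \eqref{eq:mix} has a parent $\cF(\phi,\psi)$, with $43(m-1)$ hidden variables, that has degree at most four in $\psi$ and satisfies $\cF(\phi,0)=\cH_1(\phi)+\text{const}$. It is confining if all the $\cH_z$ are.

\textit{Proof.} We maintain a list of polynomials $\cF_1,\dots,\cF_r$ in $(\phi,\psi)$ with four properties.
\begin{enumerate}
\item[(a)] $\sum_j\int d\psi\,e^{-\cF_j}=e^{-\cH}$.
\item[(b)] Each $\cF_j$ has degree at most four in $\psi$, and each difference $\cF_i-\cF_j$ has degree at most two in $\psi$.
\item[(c)] $\cF_1(\phi,\psi_*(\phi))=\cH_1(\phi)+\text{const}$ for some polynomial map $\psi_*$.
\item[(d)] If all the $\cH_z$ are confining, so are all the $\cF_j$.
\end{enumerate}
The list $\cH_1,\dots,\cH_m$, with no hidden variables, has these properties. When $r\ge2$, we shorten the list in two steps.

First we make one difference affine. Let $\Delta=\cF_1-\cF_2$, introduce one new hidden variable $v$, and set
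\begin{equation*}
 \cF_1'=\cF_1+\tfrac12(v-\Delta+1)^2+\tfrac12\log2\pi,\qquad
 \cF_j'=\cF_j+\tfrac12(v-\Delta)^2+\tfrac12\log2\pi\quad(j\ge2).
\end{equation*}
Properties (a) and (d) persist, and (c) persists on taking $v=\Delta-1$. Property (b) persists because $\cF_1'-\cF_j'=\cF_1-\cF_j+v-\Delta+\frac12$ for $j\ge2$. In particular $\cF_1'-\cF_2'=v+\frac12$.

Second, we pass to the list
\begin{equation*}
 \cF_1'\oplus\cF_2',\qquad \cF_j'+G(t,\xi)+\log2\quad(j\ge3),
\end{equation*}
using the same 42 variables $(t,\xi)$ in every entry. Since $\int dt\,d\xi\,e^{-G}=2$, property (a) follows from \eqref{eq:m1}. The quantity $\delta=-\frac12(v+\frac12)$ is affine and $G$ cancels from all differences, so (b) holds. Property (c) follows from \eqref{eq:m3}, and (d) was checked above.

After $m-1$ rounds a single polynomial remains. Shift $\psi\to\psi+\psi_*(\phi)$. This preserves the marginal, the degree in $\psi$, and confinement. $\square$

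Suppose that the $\cH_z$ have total degree at most four and their differences have total degree at most two. Then (b) holds throughout with total degree in place of degree in $\psi$. Omitting the final shift gives a quartic parent with $43(m-1)$ hidden variables. This covers all Gaussian mixtures.

\subsubsection{Reduction of the degree}

In general, the parent in Lemma 4 has high degree in $\phi$. We remove this by rescaling the hidden variables and using a Gram matrix representation \cite{clr}.

\textit{Lemma 5.} Let $\cF(\phi,\psi)$ be a polynomial of degree at most four in $\psi\in\R^n$. Then there is a polynomial $\cP$, of total degree at most $\max\{4,\deg\cF(\cdot,0)\}$, with the same marginal on $\phi$. It is confining if $\cF$ is.

\textit{Proof.} Write $\cF=\cF(\phi,0)+\sum_{1\le|a|\le4}f_a(\phi)\psi^a$. Choose an integer $\nu\ge1$ with $\deg f_a\le2\nu$ for all $a$. Put $\lambda=(1+|\phi|^2)^\nu$ and $D=\lambda^4$, and substitute $\psi=Y/\lambda$. Then
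\begin{equation*}
 \cF(\phi,Y/\lambda)=\cF(\phi,0)+\frac{\mathcal N}{D},\qquad
 \mathcal N=\sum_{1\le|a|\le4}f_a\,\lambda^{4-|a|}\,Y^a .
\end{equation*}
The numerator $\mathcal N$ has degree at most $8\nu$ in $\phi$ and at most four in $Y$.

Let $\cA$ be the ladder of monomials in $\phi$ of degree at most $4\nu$. The polynomial $D$ is $\cA$-definite with a diagonal matrix. Let $\beta$ range over the monomials in $Y$ of degree at most two, and let $X$ be the vector of all products $\mu\beta$ with $\mu\in\cA$.

Every monomial of $\mathcal N$ is a product of two entries of $X$, so $\mathcal N$ is a quadratic form in $X$. The polynomial $D\sum_\beta\beta^2$ is a positive-definite quadratic form in $X$. For a large enough constant $C$ we therefore have
\begin{equation*}
 \mathcal N+C\,D\sum_\beta\beta^2=\sum_{j=1}^rq_j^2,
\end{equation*}
with each $q_j$ linear in $X$. Thus each $q_j$ is a combination of elements of $\cA$ whose coefficients have degree at most two, and Lemma 2 applies.

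By appending zeros we may assume $r\ge n$. With $\eta\in\R^\ell$ and $\ell=2r-n+2$, define
\begin{equation*}
 \cP=\cF(\phi,0)-C\sum_\beta\beta^2+\sum_{j=1}^rT[D,q_j]+T[D,|\eta|^2]+\text{const}.
\end{equation*}
Every term after the first has total degree at most four. By \eqref{eq:rules}, integration over the $u$'s and $\eta$ gives a constant times
\begin{equation*}
 D^{-r/2}\,D^{(\ell-2)/4}\,e^{-\cF(\phi,Y/\lambda)}=\lambda^{-n}\,e^{-\cF(\phi,Y/\lambda)} .
\end{equation*}
The factor $\lambda^{-n}$ is the Jacobian of the substitution. Integrating over $Y$ therefore returns the marginal of $\cF$, once the additive constant is fixed.

Finally, $\min_u\cP=\cF(\phi,Y/\lambda)+|\eta|^4/D+\text{const}$. If $\cF$ is confining, a bound on this expression bounds $\phi$ and $Y/\lambda$, and then $Y$ and $\eta$. $\square$

To finish the proof of Theorem 1, number the components so that $\deg\cH_1=d$, and apply Lemmas 4 and 5. The resulting parent has degree at most $\max(4,d)$. The first section shows that no lower degree is possible.

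\subsubsection{The $\phi^4$ mixture model}

For the model \eqref{eq:phi4}, write $a_z=|\phi-s_z|^2$ and $\kappa_z=u_4^z/4!>0$. Introduce two hidden variables $w_A$ and $w_B$, and put
\begin{equation*}
 \cF_z=Q_z+2\kappa_zw_z^2+2\kappa_A(w_A-a_A)^2+2\kappa_B(w_B-a_B)^2+\text{const},\qquad z=A,B .
\end{equation*}
Since $2w^2+2(w-a)^2=a^2+4(w-a/2)^2$, we have
\begin{equation*}
 \cF_A=\cH_A+4\kappa_A(w_A-a_A/2)^2+2\kappa_B(w_B-a_B)^2+\text{const},
\end{equation*}
and likewise for $B$. So $\cF_z$ is a confining parent of $\cH_z$ for a suitable constant. Both $\cF_z$ are quartic, and their difference is quadratic. Hence $\cF_A\oplus\cF_B$ is a confining quartic parent of the mixture, with $2+42=44$ hidden variables.

\subsection{The Ising model as a quartic lattice theory}

Integrate $e^{-\cP}$ in \eqref{eq:lattice} over all the $\xi_i$, and change variables to $\tau_i=t_i-\delta_i$. By \eqref{eq:switch} and \eqref{eq:complete}, the result is
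\begin{equation*}
 e^{-\frac12\sum_eg_e^2}\sum_{\sigma}\prod_ie^{\sigma_i\delta_i}\,\gamma(\tau_i-\sigma_i),
\end{equation*}
where the sum runs over spin configurations. For an edge $e=\{i,j\}$, the integral over $g_e$ is
\begin{equation*}
 \int dg_e\,e^{-g_e^2/2+\sqrt{J_e}(\sigma_i+\sigma_j)g_e}=\sqrt{2\pi}\,e^{J_e}e^{J_e\sigma_i\sigma_j}.
\end{equation*}
The unnormalized density of $\tau$ is therefore
\begin{equation*}
 (2\pi)^{|E|/2}e^{\sum_eJ_e}\sum_\sigma\exp\Big(\sum_{e=\{i,j\}}J_e\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big)\prod_i\gamma(\tau_i-\sigma_i).
\end{equation*}
This proves \eqref{eq:onsager} and the statement about the law of $\tau$.

For confinement, Lemma 3(ii) and \eqref{eq:complete} show that the term at site $i$ is at least $G_0-|\delta_i|+\frac12(|\tau_i|-1)^2$. The $\delta_i$ are affine in $g$. A bound on $\cP$ thus bounds $g$ and $\tau$, then $t$, and then $\xi$.

\subsection{Dependence on the cutoff scheme}

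\subsubsection{Regulated flows}

We prove Theorem 2. The argument for (a) follows the classical theory of exponential sums \cite{borel}, and (b) is in the spirit of Marcinkiewicz's theorem \cite{marc}.

(a) The integral \eqref{eq:wilson} defines an entire function of $\chi=\chi'+i\chi''$, bounded in modulus by
\begin{equation*}
 e^{\frac12\chi''\cdot R_k\cdot\chi''}\int dx\,e^{-\cP(x)} .
\end{equation*}
Suppose that it equals a sum of $m$ exponentials of polynomials. Restrict to a generic real line through the origin, on which the components and their differences keep their degrees. We obtain an entire function $f(\tau)=\sum_ze^{-P_z(\tau)}$ with $|f(\tau)|\le Ce^{C|\tau|^2}$. By Cauchy's estimates, each derivative of $f$ obeys a bound of the same form.

Write $f^{(j)}=\sum_zp_{jz}e^{-P_z}$ for $0\le j<m$, with polynomials $p_{jz}$. The determinant of $(p_{jz})$ is $e^{\sum_zP_z}$ times the Wronskian of the functions $e^{-P_z}$. These functions are analytic and linearly independent, so the determinant is a nonzero polynomial.

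Cramer's rule now gives $|e^{-P_z(\tau)}|\le C'e^{C'|\tau|^2}$ for all large complex $\tau$. This forces $\deg P_z\le2$. Each component has a finite partition function, so it is a positive multiple of a normal density.

(b) By (a), $e^{-S_k}$ is a positive combination of normal densities with distinct parameters $(\mu_z,\Sigma_z)$. When $R_k$ is positive definite, $e^{-S_k}$ is also proportional to the convolution of $e^{-\cP}$ with a normal density of covariance $R_k^{-1}$. Taking Fourier transforms,
\begin{equation*}
 \int dx\,e^{i\omega\cdot x-\cP(x)}=\sum_zw_z\,e^{i\omega\cdot\mu_z-\frac12\omega\cdot A_z\cdot\omega},\qquad A_z=\Sigma_z-R_k^{-1},\quad w_z>0 .
\end{equation*}
The left side tends to zero as $|\omega|\to\infty$.

Suppose that some $A_z$ is not positive definite. Choose a unit vector $\hat\omega$ with $a=\min_z\hat\omega\cdot A_z\cdot\hat\omega\le0$. Along $\omega=\tau\hat\omega$, the right side equals
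\begin{equation*}
 e^{-a\tau^2/2}\Big(\sum\nolimits'w_z\,e^{i\tau\hat\omega\cdot\mu_z}+o(1)\Big),
\end{equation*}
where the primed sum runs over the minimizing $z$. The average over $\tau$ of the squared modulus of this sum is at least $\sum'w_z^2>0$. The sum therefore does not tend to zero, which is a contradiction.

So every $A_z$ is positive definite, and $e^{-\cP}$ is itself a mixture of $m$ distinct Gaussians. By uniqueness of components, $m=1$ and $\cP$ is quadratic.

(c) Let the given mixture on $\R^N$ have covariances $\Sigma_z$. Choose $k$ so large that every $\Sigma_z-I/k$ is positive definite. The mixture with the same weights and means, and with covariances $\Sigma_z-I/k$, has a confining quartic parent $\cP$. Take $R_k$ to be $k$ times the projection onto the $\phi$ space. Then \eqref{eq:wilson} integrates out the hidden variables and adds $I/k$ to each covariance. After a constant is added to $\cP$, it gives the required mixture.

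\subsubsection{Truncation by PCA}

Let $\cP$ be a confining parent. The function $r\mapsto\min_{|x|=r}\cP(x)$ is semialgebraic and tends to infinity. A semialgebraic function of one variable that is not eventually zero is asymptotic to a constant times a rational power of $r$ \cite{hormander}. Hence $\cP(x)\ge c|x|^\epsilon-C$ for some $c,\epsilon>0$, and all moments of $e^{-\cP}$ are finite.

Replace the hidden variables by
\begin{equation*}
 \psi'=\varepsilon\,(\psi-B\phi),\qquad B=\mathrm{Cov}(\psi,\phi)\,\mathrm{Cov}(\phi)^{-1},
\end{equation*}
and absorb the constant Jacobian into $\cP$. This linear change preserves the degree, confinement, and \eqref{eq:parent}. The covariance of $(\phi,\psi')$ is block diagonal, and its hidden block is proportional to $\varepsilon^2$. For small $\varepsilon>0$, every eigenvalue of that block lies below every eigenvalue of $\mathrm{Cov}(\phi)$. The $N$ leading principal components then span the $\phi$ space, and their joint density is the normalized mixture \eqref{eq:mix}.

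\end{widetext}
\end{document}
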